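# The cost of no-signalling in PPT-assisted quantum communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum channel coding becomes a semidefinite program if one admits all no-signalling (NS) codes, all positive partial transpose preserving (PPTp) codes, or all codes with both properties. We ask which values the three resulting capacities can take on one channel. We show that
$$\tfrac12 Q^{\rm PPTp}\le Q^{\rm NS\cap PPTp}\le Q^{\rm PPTp}\le Q^{\rm NS},$$
both with vanishing error and with zero error, and that there is essentially no other constraint. The triples of capacities are dense in this cone for vanishing error, and come within four qubits of each of its points for zero error. In particular, a noiseless classical channel can raise the NS∩PPTp assisted capacity by a factor arbitrarily close to two, but never by more. The extremal channels also show that the potential NS∩PPTp assisted capacity of every channel equals its entanglement-assisted quantum capacity. Finally, we prove that no-signalling strictly lowers the PPTp assisted capacity of the qutrit Werner–Holevo channel, as the numerics of Leung and Matthews had suggested.

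## I. Introduction

A basic fact about the quantum capacity is that free forward classical communication does not increase it [4], [5]. Because this capacity is hard to compute, it is often bounded by enlarging the class of codes. Leung and Matthews [2], building on Rains [3], introduced three tractable classes: NS, PPTp and NS∩PPTp. A PPTp code may signal from sender to receiver, while an NS∩PPTp code may not. It is natural to ask how much this freedom is worth.

Wang and Duan [1] showed that each of the three zero-error capacities depends only on the non-commutative bipartite graph of the channel. They related the NS case to the zero-error classical capacity of [6], studied activation by a noiseless quantum channel, and defined a potential capacity for each class. Converse bounds for these classes and for the related distillation tasks have since been improved [9]–[12].

Less is known about how the classes compare. The NS assisted capacity equals the entanglement-assisted one [2], and Lami's recent squashed entanglement converse [10] implies that the PPTp assisted capacity is no larger. For the qutrit Werner–Holevo channel, the computations in [2] show that the two constraints together are stronger than either alone at finite block length, and suggest that this may persist asymptotically. We know of no earlier proof of such a gap for any channel.

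We first fix notation. All systems are finite dimensional, $\|\cdot\|$ is the operator norm, and $\log$ has base two. Local operators are padded with identities, and scalars in operator formulas stand for multiples of the identity. A channel $\mathcal N$ has Choi matrix $J_{AB}\ge0$ with $\operatorname{Tr}_BJ=\mathbb 1_A$.

A *pair* $(\rho,W)$ consists of a state $\rho_A$ and an operator $0\le W_{AB}\le\rho\otimes\mathbb 1$. Its *fidelity* is $\operatorname{Tr}JW$, and it is *zero-error* if this equals one. By [2, Theorem 3], codes of size $k$ correspond to pairs satisfying one or both of
$$\text{PPTp: }\ \pm W^{T_B}\le\frac{\rho\otimes\mathbb 1}{k},\qquad\qquad \text{NS: }\ \operatorname{Tr}_AW=\frac{\mathbb 1}{k^2}.\tag{1}$$
As in [1], $k$ may be real. After restricting $A$ to the support of $\rho$, we can write $W=\rho^{1/2}R\rho^{1/2}$ with $0\le R\le\mathbb 1$. The PPTp condition then reads $\|R^{T_B}\|\le1/k$.

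Let $\Omega$ be one of the three classes, and abbreviate NS∩PPTp by $\cap$ in superscripts. Let $F^\Omega(\mathcal N,k)$ be the best fidelity at size $k$. The capacity, the zero-error capacity and the potential capacity [1], [13] are
$$\begin{aligned}
Q^\Omega(\mathcal N)&=\sup\{r:\ F^\Omega(\mathcal N^{\otimes n},2^{nr})\to1\},\\
Q_0^\Omega(\mathcal N)&=\sup\{\tfrac1n\log k:\ F^\Omega(\mathcal N^{\otimes n},k)=1\},\\
Q_p^\Omega(\mathcal N)&=\sup_{\mathcal M}\,[Q^\Omega(\mathcal N\otimes\mathcal M)-Q^\Omega(\mathcal M)].
\end{aligned}$$
Sizes and fidelities multiply under tensor products of codes. Also, $F^\Omega$ is non-increasing in $k\ge1$: replace $W$ by $(1-\mu)W+\mu\rho\otimes\mathbb 1$ and use $(1-\mu)/k+\mu\le\sqrt{(1-\mu)/k^2+\mu}$. Hence real and integer sizes give the same capacities.

If $\pm X\le D$ and $\pm X'\le D'$, then
$$\pm X\otimes X'\le D\otimes D',\qquad \pm\operatorname{Tr}'(XX')\le\operatorname{Tr}'(DD').\tag{2}$$
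In the second formula $X'$ acts on a subsystem, which $\operatorname{Tr}'$ traces out. Both formulas follow by adding the products $(D\pm X)(D'+X')$ and $(D\mp X)(D'-X')$.

For Hermitian $Z_{AB}$ define
$$\Lambda(Z)=\min\{\operatorname{Tr}S_B:\pm Z\le\mathbb 1\otimes S_B\},\qquad 
\Theta(Z)=\min\{\|\operatorname{Tr}_BD\|:\pm Z^{T_B}\le D\}.$$
For a channel, $\log\Lambda(J)$ is the max-information [15] and $\log\Theta(J)$ is the Holevo–Werner bound [14]. By (2), both norms are submultiplicative under tensor products, and
$$|\operatorname{Tr}WZ|\le\frac{\Lambda(Z)}{k^2}\ \text{ for NS codes},\qquad |\operatorname{Tr}WZ|\le\frac{\Theta(Z)}{k}\ \text{ for PPTp codes}.\tag{3}$$

We use two published results. First, $Q^{\rm NS}(\mathcal N)=\frac12I(\mathcal N)$, where $I(\mathcal N)$ is the mutual information of the channel [2]. Second, the quantum reverse Shannon theorem holds in the following form [15, Theorem 8]. For every $r>\frac12I(\mathcal N)$ and all large $n$ there are channels $\widetilde{\mathcal N}_n$, with Choi matrices $\widetilde J_n$, such that
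$$\|\widetilde{\mathcal N}_n-\mathcal N^{\otimes n}\|_\diamond\to0,\qquad\Lambda(\widetilde J_n)\le2^{2nr}.\tag{4}$$

In this paper, we first order the three capacities and show that one classical bit per transmitted qubit removes the cost of no-signalling. We then give a general upper bound on $Q^\cap$ and construct channels showing that the inequalities cannot be improved. The same channels yield a single-letter formula for $Q_p^\cap$. We end with the Werner–Holevo channel.

## II. Order of the assisted capacities and activation by a classical channel

We begin with zero error, where entropic converses do not suffice to compare PPTp and NS codes.

**Theorem 1.** *If $\mathcal N$ has a zero-error PPTp code of size $k\ge\sqrt{10}$, then it has a zero-error NS code of size $k/\sqrt5$. Consequently, $Q_0^{\rm PPTp}(\mathcal N)\le Q_0^{\rm NS}(\mathcal N)$.*

**Proof.** Let $W=\rho^{1/2}R\rho^{1/2}$ be the code, with $A$ restricted to the support of $\rho$. Let $K$ be the support of $J$. Zero error means that $R$ fixes every vector of $\rho^{1/2}K$.

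Put $\tau=\rho^{1/2}$ and write $R=\sum_{ij}|i\rangle\langle j|\otimes R_{ij}$ in an eigenbasis of $\tau$. The $j$th diagonal block of $(R^{T_A})^2$ is $\sum_iR_{ij}R_{ji}$, and $\|R^{T_A}\|=\|R^{T_B}\|\le1/k$. Therefore
$$\operatorname{Tr}_A(R\tau R)=\sum_j\tau_j\sum_iR_{ij}R_{ji}\le\frac{\operatorname{Tr}\tau}{k^2}.\tag{5}$$
This inequality is also a special case of [10, Lemma 8].

We now change the input state from $\rho$ to $\tau/\operatorname{Tr}\tau$. Let $\Pi$ project onto $\tau^{1/2}K$, and put $W'=\tau^{1/2}\Pi\tau^{1/2}$. Then $0\le W'\le\tau\otimes\mathbb 1$ and $\operatorname{Tr}JW'=\operatorname{Tr}\tau$. The range of $W'$ is $\tau K=\rho^{1/2}K$, so
$$W'=RW'R\le R\tau R.$$
By (5), $(\tau,W')/\operatorname{Tr}\tau$ is a zero-error pair whose partial trace over $A$ is at most $1/k^2$. Lemma 2 below, with $c=5/k^2$, turns it into the required NS code. Applying this to tensor powers of a code gives the statement on capacities. ∎

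**Lemma 2.** *Let $0<c\le\frac12$, and let $(\rho,W)$ be a pair with $w=\operatorname{Tr}_AW\le c/5$. Then there is a pair $(\rho,W')$ with $W'\ge W$ and $\operatorname{Tr}_AW'=c\mathbb 1$.*

**Proof.** For Hermitian $L_B$ put
$$\mathcal F(L)=\operatorname{Tr}_A\,\rho^{1/2}(\mathbb 1-R)L(\mathbb 1-R)\rho^{1/2}=L-wL-Lw+\operatorname{Tr}_A\,\rho^{1/2}RLR\rho^{1/2}.$$
Since $R^2\le R$, the last term lies between $\pm\|L\|w$. Hence $\|L-\mathcal F(L)\|\le3\|w\|\|L\|\le\frac3{10}\|L\|$.

By the Neumann series, $\mathcal F(L)=c-w$ has a Hermitian solution with $\|L\|\le10c/7<1$. It satisfies $L\ge c-c/5-3c/7>0$. Thus $R'=R+(\mathbb 1-R)L(\mathbb 1-R)$ lies between $R$ and $\mathbb 1$, and we take $W'=\rho^{1/2}R'\rho^{1/2}$. ∎

By [1, Theorem 2], $Q_0^{\rm NS}$ is half the NS assisted zero-error classical capacity. So every upper bound on the latter, such as those in [12], now bounds $Q_0^{\rm PPTp}$.

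Next let $\Delta_m$ be the noiseless classical channel on $m$ symbols. Its Choi matrix $J_\Delta=\sum_i|ii\rangle\langle ii|$ satisfies $\Theta(J_\Delta)\le1$ and $\Lambda(J_\Delta)\le m$. In particular, $Q^\cap(\Delta_m)=0$.

**Theorem 3.** *For any channel $\mathcal N$ and any $m\ge1$, with $q=Q^{\rm PPTp}(\mathcal N)$,*
$$\min\Big\{q,\frac{q+\log m}2\Big\}\le Q^\cap(\mathcal N\otimes\Delta_m)\le\min\Big\{q,\ Q^\cap(\mathcal N)+\frac{\log m}2\Big\}.$$
*The same holds with $Q_0$ in place of $Q$ throughout.*

**Proof.** Call a PPTp code of size $k$ a *relaxed code* if $\operatorname{Tr}_AW\le1/k^2$. By Lemma 4 below, we may use relaxed codes in place of NS∩PPTp codes.

Any PPTp code of size $k$ for $\mathcal N^{\otimes n}$ satisfies $(\operatorname{Tr}_AW)^T=\operatorname{Tr}_AW^{T_B}\le1/k$. The pair $(\mathbb 1/m,J_\Delta/m)$ is a zero-error PPTp code of size one for $\Delta_m$, with partial trace $\mathbb 1/m$. Tensoring the first code with $n$ copies of this pair gives a relaxed code of size $\min\{k,\sqrt{km^n}\}$ and the same fidelity. This proves the lower bound.

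Both upper bounds follow from Lemma 5 below with $\mathcal N_1=\Delta_m^{\otimes n}$. ∎

**Lemma 4.** *Admitting relaxed codes changes neither $Q^\cap$ nor $Q_0^\cap$.*

**Proof.** Let $(\rho,W)$ be a relaxed code of size $k\ge4$, and put $w=\operatorname{Tr}_AW$. For vanishing error, set $l=k/2$, $c=1/(l^2-1)$ and
$$W'=\frac{W+\rho\otimes(c-w)}{1+c}.$$
Then $(\rho,W')$ is a pair with $\operatorname{Tr}_AW'=1/l^2$. It is a PPTp code of size $l$ because $1/k+1/l^2\le1/l$. Its fidelity is at least $1-l^{-2}$ times the original one.

For zero error we adapt the activation trick of [7], [8]. Start from any zero-error relaxed code of size greater than one. Lemma 2, applied to a fixed tensor power of it, gives a zero-error pair $(\rho_0,W_0)$ with $\operatorname{Tr}_AW_0=\frac12$. There is a finite $\beta$ with $\pm W_0^{T_B}\le\beta\rho_0\otimes\mathbb 1$.

Now let $(\rho,W)$ be any tensor power whose size $k$ is so large that $l=k/(2\beta+2)\ge4(\beta+1)$. Put $c=2/l^2$ and
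$$W'=W\otimes W_0+\big(\rho\otimes(c-w)\big)\otimes(\rho_0\otimes\mathbb 1-W_0).$$
Since $0\le c-w\le1$, the pair $(\rho\otimes\rho_0,W')$ is valid and zero-error. Its partial trace is $c/2=1/l^2$. By (2), it is a PPTp code of size $l$, because $\beta/k+c(\beta+1)\le1/l$. The extra block and the loss in size are both constant, so the rate is preserved in the limit. ∎

**Lemma 5.** *Let $(\rho,W)$ be a PPTp code of size $k$ for $\mathcal N_1\otimes\mathcal N_2$. Then $\rho'=\operatorname{Tr}_{A_1}\rho$ and $W'=\operatorname{Tr}_{A_1B_1}(WJ_1)$ form a PPTp code of size $k/\Theta(J_1)$ for $\mathcal N_2$ with the same fidelity. If the original code is also NS, then $\operatorname{Tr}_{A_2}W'\le\Lambda(J_1)/k^2$.*

**Proof.** From $J_1\ge0$ and $\operatorname{Tr}_{B_1}J_1=\mathbb 1$ we get $0\le W'\le\rho'\otimes\mathbb 1$. The fidelity is unchanged by definition. If $D$ attains $\Theta(J_1)$, then (2) gives
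$$\pm W'^{\,T_{B_2}}=\pm\operatorname{Tr}_{A_1B_1}\big(W^{T_{B_1B_2}}J_1^{T_{B_1}}\big)\le\tfrac1k\operatorname{Tr}_{A_1B_1}\big((\rho\otimes\mathbb 1)D\big)\le\tfrac{\Theta(J_1)}k\,\rho'\otimes\mathbb 1.$$
The last claim follows by inserting $J_1\le\mathbb 1\otimes S$ with $\operatorname{Tr}S=\Lambda(J_1)$. ∎

The two losses in Lemma 5 are related as follows.

**Lemma 6.** *Every channel satisfies $\Theta(J)^2\le\Lambda(J)$.*

**Proof.** Semidefinite duality gives
$$\Theta(J)=\max\{\operatorname{Tr}J^{T_B}X:\pm X\le\rho\otimes\mathbb 1,\ \operatorname{Tr}\rho=1\}=\max_\rho\|\rho^{1/2}J^{T_B}\rho^{1/2}\|_1.$$
Write $J=\sigma^{1/2}Z\sigma^{1/2}$ with a state $\sigma_B$ and $0\le Z\le\Lambda(J)$. Put $\xi=\rho\otimes\sigma$ and $\zeta=\rho\otimes\sigma^T$. Hölder's inequality and the invariance of $\|\cdot\|_2$ under $T_B$ give
$$\|\rho^{1/2}J^{T_B}\rho^{1/2}\|_1=\|\zeta^{1/2}Z^{T_B}\zeta^{1/2}\|_1\le\|\zeta^{1/4}Z^{T_B}\zeta^{1/4}\|_2=\|\xi^{1/4}Z\xi^{1/4}\|_2.$$
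The square of the last term is $\operatorname{Tr}\xi^{1/2}Z\xi^{1/2}Z\le\Lambda(J)\operatorname{Tr}\xi Z=\Lambda(J)$. ∎

**Corollary 7.** *For every channel, both $(Q^\cap,Q^{\rm PPTp},Q^{\rm NS})$ and $(Q_0^\cap,Q_0^{\rm PPTp},Q_0^{\rm NS})$ lie in the cone*
$$\mathcal C=\{(x,y,z):\ 0\le y/2\le x\le y\le z\}.$$

**Proof.** Theorem 3 with $m=1$ gives $y/2\le x\le y$. For zero error, $y\le z$ is Theorem 1. For vanishing error, $y\le z$ is a consequence of [10], and it can also be seen directly. Changing the channel changes a fidelity by at most the diamond distance. So (3), (4) and Lemma 6 give $F^{\rm PPTp}(\mathcal N^{\otimes n},k)\le2^{nr}/k+o(1)$ for every $r>Q^{\rm NS}(\mathcal N)$. ∎

## III. A general upper bound and extremal channels

To separate $Q^\cap$ from $Q^{\rm PPTp}$ we need a converse that uses both constraints at once.

**Proposition 8.** *Let $J=\sum_iJ_i$ be a finite decomposition into Hermitian operators, and let $0\le\theta\le1$. Then*
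$$F^\cap(\mathcal N^{\otimes n},k)\le k^{\theta-2}\Big(\sum_i\Lambda(J_i)^{1-\theta}\,\Theta(J_i)^\theta\Big)^n.$$

**Proof.** Expand $J^{\otimes n}$. Bound each term $\operatorname{Tr}W(J_{i_1}\otimes\cdots\otimes J_{i_n})$ by the geometric mean, with weights $1-\theta$ and $\theta$, of the two bounds in (3). Then use submultiplicativity and sum. ∎

**Theorem 9.** *For all integers $s\ge2$ and $t,u\ge0$, and every $\varepsilon>0$, there is a channel $\mathcal M$ with*
$$\begin{aligned}
t+\tfrac s2\ \le\ &Q_0^\cap(\mathcal M)\le Q^\cap(\mathcal M)\ \le\ t+\tfrac s2+\varepsilon,\\
t+\log\tfrac{2^s+2}3\ \le\ &Q_0^{\rm PPTp}(\mathcal M)\le Q^{\rm PPTp}(\mathcal M)\ \le\ t+s+\varepsilon,\\
&Q_0^{\rm NS}(\mathcal M)=Q^{\rm NS}(\mathcal M)\ =\ t+s+u.
\end{aligned}$$
*Each lower bound is attained by a one-shot zero-error code with maximally mixed input. Each upper bound $r$ holds in the form $F^\Omega(\mathcal M^{\otimes n},k)\le(2^{nr}/k)^\gamma$ for some $\gamma>0$.*

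The construction combines twisting by controlled unitaries, as in private states [16], with data hiding [17]. It hides a prescribed set of matrix entries from PPTp codes and leaves the others fully accessible. The accessible entries form a graph, and the matrices $M_0$ and $H$ below are primal and dual certificates of the kind used for the Lovász number [18].

*The graph.* Let $N=4^{s+t+u}$. Label the Hermitian Pauli operators $P_a$ on $s+t+u$ qubits by $a\in\mathbb F_2^{2s}\times\mathbb F_2^{2t}\times\mathbb F_2^{2u}$. Then $P_aP_b=\Sigma_{ab}P_bP_a$, where
$$\Sigma=\Sigma_s\otimes\Sigma_t\otimes\Sigma_u,\qquad(\Sigma_j)_{(x,z),(x',z')}=(-1)^{x\cdot z'+x'\cdot z}\quad(x,z,x',z'\in\mathbb F_2^j).$$
Choose an $s\times s$ binary matrix $L$ such that $L$ and $L+I$ are invertible, for example multiplication by an element of $\mathbb F_{2^s}\setminus\{0,1\}$. Put
$$H_{(x,z),(x',z')}=(-1)^{(x+x')\cdot L(z+z')}.$$
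Let $\circ$ denote the entrywise product. Up to signs of rows and columns, each of $\Sigma_s$, $H$ and $H\circ\Sigma_s$ is the sign matrix of a non-degenerate bilinear form. Each is therefore a Hadamard matrix, so
$$\|\Sigma_s\|=\|H\|=\|H\circ\Sigma_s\|=2^s.\tag{6}$$
Likewise $\|\Sigma_t\|=2^t$. Every row of $H$ sums to $\sum_{x,z}(-1)^{x\cdot Lz}=2^s$.

Let $E_j$ and $E$ be the all-ones matrices of orders $4^j$ and $N$. The matrix
$$C=\tfrac12(E_s+H)\otimes E_t\otimes I$$
is symmetric, with entries in $\{0,1\}$ and unit diagonal. Call $\{a,b\}$ a *non-edge* if $C_{ab}=0$, and let $h$ be the number of non-edges.

*The channel.* Fix $d\ge2$, and give Alice and Bob one $d$-level system each for every non-edge. On two such systems define
$$U|x,y\rangle=|x,x+y\rangle,\qquad V|x,y\rangle=|x-y,y\rangle\qquad(x,y\in\mathbb Z_d).$$
For each non-edge $e$, fix an order $(a,b)$ of its elements. Put $G^e_a=U$, $G^e_b=V^\dagger$, and $G^e_c=\mathbb 1$ for all other labels $c$. Let $G_a=P_a\otimes\bigotimes_eG_a^e$.

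System $A$ consists of the $s+t+u$ qubits and Alice's $h$ qudits. System $B$ consists of a register $\mathbb C^N$ and Bob's $h$ qudits, so $d_B=Nd^h$. For an $N\times N$ matrix $M$ put
$$\widehat M=\sum_{a,b}M_{ab}\,|a\rangle\langle b|\otimes G_aG_b^\dagger.$$
This is $M\otimes\mathbb 1$ conjugated by the unitary $\sum_a|a\rangle\langle a|\otimes G_a$. Since the $P_a$ are trace-orthogonal,
$$\operatorname{Tr}_A\widehat M=d_A\operatorname{diag}(M)\otimes\mathbb 1,\qquad\operatorname{Tr}_B\widehat M=d^h(\operatorname{Tr}M)\,\mathbb 1.\tag{7}$$
Hence $J=\widehat E/d_B$ is the Choi matrix of a channel. This channel, for large $d$, is $\mathcal M$.

**Proof of Theorem 9.** Suppose $0\le M\le I$ and $M$ fixes the all-ones vector. Then $(\mathbb 1/d_A,\widehat M/d_A)$ is a pair of fidelity $\operatorname{Tr}(EM)/N=1$.

First take $M=E/N$. By (7) this is an NS code of size $\sqrt N$. Conversely $\Lambda(J)\le\|E\|=N$, so (3) proves the third line.

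Next take
$$M=M_0\otimes4^{-t}E_t\otimes I,\qquad M_0=\frac{E_s+H+2^sI}{2^s(2^s+2)}.$$
The matrix $M_0$ fixes the all-ones vector, and its other eigenvalues are $0$ and $2/(2^s+2)$. The diagonal entries of $M$ equal $2^{-s-2t}$, so this is an NS code of size $2^{t+s/2}$. Moreover, $M$ vanishes on non-edges. By (6) and Lemma 10(i) below,
$$\|\widehat M^{T_B}\|=\|M\circ\Sigma\|\le\frac{3\cdot2^{-t}}{2^s+2}.$$
So it is also a PPTp code of size $2^t(2^s+2)/3$, which is at least $2^{t+s/2}$ for $s\ge2$. This proves the remaining lower bounds.

For the upper bounds let $\delta=2N/\sqrt d$. By (6), $\|C\circ\Sigma\|\le2^{s+t}$. Writing $E=C+(E-C)$ and applying both parts of Lemma 10 gives
$$\Theta(J)\le2^{s+t}+\delta.$$
By (3), this proves the second line for large $d$.

Finally, let $Y=H\otimes E_t\otimes I$, which agrees with $E$ except on non-edges. Split $J=J_0+J_1$ with $J_0=\widehat Y/d_B$. Then
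$$\Lambda(J_0)\le2^{s+2t},\qquad\Lambda(J_1)\le2N,\qquad\Theta(J_1)\le\delta,\qquad\Theta(J_0)\le2^{s+t}+2\delta.$$
The first two bounds come from $\|Y\|$ and $\|E-Y\|$. The third is Lemma 10(ii), and the fourth follows from the triangle inequality. Proposition 8 gives
$$Q^\cap(\mathcal M)\le\frac1{2-\theta}\log\Big[2^{(s+2t)(1-\theta)}(2^{s+t}+2\delta)^\theta+(2N)^{1-\theta}\delta^\theta\Big].$$
For fixed $\theta>0$, the right side tends to $t+s/(2-\theta)$ as $d\to\infty$. Choosing $\theta$ small and then $d$ large proves the first line. ∎

**Lemma 10.** *Let $M$ be real and symmetric.*

*(i) If $M$ vanishes on non-edges, then $\|\widehat M^{T_B}\|=\|M\circ\Sigma\|$. In particular, $\Theta(\widehat M/d_B)\le\|M\circ\Sigma\|$.*

*(ii) If $M$ is supported on non-edges and $|M_{ab}|\le2$, then $\Theta(\widehat M/d_B)\le2N/\sqrt d$.*

**Proof.** The operators $U$ and $V$ are controlled unitaries, so their partial transposes are unitary. Hence $\widetilde G^e_a=((G^e_a)^{T_B})^\dagger$ is unitary. If $\{a,b\}\ne e$, then either $a=b$ or one of $G_a^e,G_b^e$ is the identity. In each case
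$$(G_a^eG_b^{e\dagger})^{T_B}=\widetilde G_b^e\,\widetilde G_a^{e\dagger}.\tag{8}$$

(i) Put $\widetilde G_a=P_a\otimes\bigotimes_e\widetilde G_a^e$. By (8) and the commutation relations,
$$\widehat M^{T_B}=\sum_{a,b}M_{ab}\Sigma_{ab}\,|b\rangle\langle a|\otimes\widetilde G_b\widetilde G_a^\dagger.$$
This is unitarily equivalent to $(M\circ\Sigma)\otimes\mathbb 1$. For the bound on $\Theta$, take $D$ proportional to the identity.

(ii) Let $(a,b)$ be a non-edge in its chosen order, and let $Z=(G_aG_b^\dagger)^{T_B}$. By (8), $Z$ is the tensor product of a unitary with
$$(UV)^{T_B}=\sqrt d\sum_x|\phi_x\rangle\langle x,x|,\qquad|\phi_x\rangle=d^{-1/2}\sum_y|x-y,y\rangle.$$
The vectors $\phi_x$ are orthonormal and maximally entangled. So tracing Bob's qudits out of either $|Z|$ or $|Z^\dagger|$ gives $d^{h-1/2}\mathbb 1$. Also,
$$\pm\big(|b\rangle\langle a|\otimes Z+|a\rangle\langle b|\otimes Z^\dagger\big)\le|a\rangle\langle a|\otimes|Z|+|b\rangle\langle b|\otimes|Z^\dagger|.$$
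Each non-edge thus contributes at most $4d^{h-1/2}/d_B=4/(N\sqrt d)$ to $\Theta(\widehat M/d_B)$. There are at most $N^2/2$ non-edges. ∎

**Corollary 11.** *The closure of the set of triples $(Q^\cap,Q^{\rm PPTp},Q^{\rm NS})$, taken over all channels, is exactly $\mathcal C$. Every point of $\mathcal C$ is within $4$, in each coordinate, of a triple $(Q_0^\cap,Q_0^{\rm PPTp},Q_0^{\rm NS})$.*

**Proof.** Given $(x,y,z)\in\mathcal C$, take $\varepsilon=1$ and
$$s=\max\{2,\lceil2(y-x)\rceil\},\qquad t=\lceil2x-y\rceil,\qquad u=\lceil z-y\rceil.$$
All bounds in Theorem 9 are then within $4$ of the corresponding coordinate. This proves the second claim.

For the first, apply this choice to $(x,y,z)/p$, where $0<p<1$. Let $\mathcal M_p$ act as $\mathcal M$ with probability $p$ and output an orthogonal erasure flag otherwise. The output of $\mathcal M_p^{\otimes n}$ splits into blocks labelled by the set $S$ of unerased positions. We show that the vanishing-error bounds of Theorem 9 scale by $p$.

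Compressing a code to the block $S$ and tracing out the erased inputs gives a code of the same class and size for $\mathcal M^{\otimes|S|}$. Hence
$$F^\Omega(\mathcal M_p^{\otimes n},k)\le\mathbb E\,F^\Omega(\mathcal M^{\otimes|S|},k).$$
Since $|S|/n\to p$ in probability, the exponential upper bounds scale by $p$.

Conversely, fix $p'<p$ and let $j=\lfloor p'n\rfloor$. On blocks with $|S|\ge j$, use the one-shot code on $j$ unerased positions and $W=\rho\otimes\mathbb 1$ on the others. On the remaining blocks use $\rho\otimes\mathbb 1/k^2$, with $k$ the same total size. All blocks have the maximally mixed input, so their direct sum is a code. Its fidelity tends to one, so the lower bounds also scale by $p$.

The triple of $\mathcal M_p$ is therefore within $4p$ of $(x,y,z)$. Let $p\to0$ and use Corollary 7. ∎

**Remark.** Take $t=u=0$ and $q=Q^{\rm PPTp}(\mathcal M)$. By Theorem 3, a classical channel raises $Q^\cap(\mathcal M)\le s/2+\varepsilon$ to $q\ge s-\log3$. The ratio tends to two as $s$ grows. Theorem 3 also shows that $q$ classical bits per use suffice, and that at least $q-\log3-2\varepsilon$ are needed.

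## IV. The potential NS∩PPTp assisted capacity

The best NS∩PPTp codes for the channels above satisfy the PPTp constraint with a large margin. A second channel can use that margin.

**Theorem 12.** *For every channel $\mathcal N$,*
$$Q_p^\cap(\mathcal N)=Q^{\rm NS}(\mathcal N)=\tfrac12I(\mathcal N).$$

**Proof.** Let $\ell$ be the input dimension of $\mathcal N$, and let $r\le\log\ell$ be a rate achieved by NS codes. Transposing a system of dimension $\ell^n$ increases the operator norm by a factor of at most $\ell^n$. So these codes satisfy $\pm W^{T_B}\le\ell^n\rho\otimes\mathbb 1$.

Take $\mathcal M$ from Theorem 9 with $t=u=0$ and $2^{s/2}\ge3\ell^2$. Tensor the code for $\mathcal N^{\otimes n}$ with $n$ copies of the code built from $M_0$. The result is an NS code of size $2^{n(r+s/2)}$ with the same fidelity. By (2) it is a PPTp code of size $(2^s/(3\ell))^n\ge2^{n(r+s/2)}$. Hence
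$$Q^\cap(\mathcal N\otimes\mathcal M)-Q^\cap(\mathcal M)\ge r-\varepsilon,$$
and so $Q_p^\cap(\mathcal N)\ge Q^{\rm NS}(\mathcal N)$.

For the converse, let $\mathcal M$ be any channel and let $r>Q^{\rm NS}(\mathcal N)$. Suppose NS∩PPTp codes achieve a rate $r'>r$ on $\mathcal N\otimes\mathcal M$. Their fidelity still tends to one when $\mathcal N^{\otimes n}$ is replaced by the channel $\widetilde{\mathcal N}_n$ of (4). By Lemma 6, $\Theta(\widetilde J_n)\le2^{nr}$. Lemma 5 then gives relaxed codes of size $2^{n(r'-r)}$ for $\mathcal M^{\otimes n}$, with fidelity tending to one. By Lemma 4, $r'\le Q^\cap(\mathcal M)+r$. ∎

Thus $Q^\cap$ is additive on $\mathcal N\otimes\mathcal M$ for every $\mathcal M$ if and only if $Q^\cap(\mathcal N)=\frac12I(\mathcal N)$. In particular, $Q_p^\cap(\Delta_m)=\frac12\log m$, although the bound $Q_\Gamma$ of [1] vanishes on $\Delta_m$.

## V. Comparison on the Werner–Holevo channel

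The channels of Theorem 9 are very large, but a gap already occurs for a qutrit. For $\mathcal W_3(\rho)=\frac12(\mathbb 1\operatorname{Tr}\rho-\rho^T)$ it is known [1], [2] that
$$Q_0^{\rm PPTp}(\mathcal W_3)=Q^{\rm PPTp}(\mathcal W_3)=\log\tfrac53>0.7369.$$
Complex-analytic converses for Werner states appear in [10]. The argument below brings in the NS constraint.

**Proposition 13.** *For all $n$ and $k\ge1$, $F^\cap(\mathcal W_3^{\otimes n},k)\le e^{0.6995\,n}k^{-11/8}$. Consequently, $Q^\cap(\mathcal W_3)<0.734$.*

**Proof.** Let $\mathsf S$ be the swap of two qutrits. The Choi matrix is $J_-=(\mathbb 1-\mathsf S)/2$. Put $J_+=(\mathbb 1+\mathsf S)/4$. For an NS∩PPTp code of size $k$ and nonzero fidelity, consider
$$P(z)=\operatorname{Tr}W(J_-+zJ_+)^{\otimes n}.$$
This polynomial has nonnegative coefficients, and $P(0)$ is the fidelity. Since $J_-+2J_+=\mathbb 1$, the NS condition gives $P(2)=3^n/k^2$.

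Let $\Phi$ be the normalized maximally entangled state. Then
$$(J_-+zJ_+)^{T_B}=(z-1)\Phi+\tfrac{z+2}4(\mathbb 1-\Phi),$$
with $\operatorname{Tr}_B\Phi=\frac13$ and $\operatorname{Tr}_B(\mathbb 1-\Phi)=\frac83$. Expanding the tensor power and applying the PPTp condition to each term gives, for all complex $z$,
$$|P(z)|\le k^{-1}(g(z)/3)^n,\qquad g(z)=|z-1|+2|z+2|.$$

Put $v=\frac1n\ln|P|$ and $r=\frac1n\ln k$. The function $v$ is subharmonic, and
$$v(z)\le\ln\tfrac{g(z)}3-r,\qquad v(2)=\ln3-2r,\qquad v(z)\le v(a)\ \text{ if }|z|\le a.$$
We average $v$ over two circles, writing $c=\cos\varphi$:

- On $z=\frac12e^{i\varphi}$ we have $g=\sqrt{5/4-c}+2\sqrt{17/4+2c}$.
- On $z=\frac12+\frac32e^{i\varphi}$ we have $|z|\le2$ and $g=\sqrt{(5-3c)/2}+2\sqrt{(17+15c)/2}$.

In both cases $\ln g$ is concave in $c$. Its mean over an arc is therefore at most its value at the mean $\bar c$ of $c$ on that arc. We use four arcs.

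| Circle | Range of $\lvert\varphi\rvert$ | Weight | $\bar c$ | Upper bound on $g$ at $\bar c$ |
|---|---|---|---|---|
| first | $[\pi/2,3\pi/4]$ | $1/4$ | $-0.37292\ldots$ | $g_1=5.018$ |
| first | $[3\pi/4,\pi]$ | $1/4$ | $-0.90031\ldots$ | $g_2=4.597$ |
| second | $[3\pi/4,7\pi/8]$ | $1/8$ | $-0.82613\ldots$ | $g_3=4.970$ |
| second | $[7\pi/8,\pi]$ | $1/8$ | $-0.97449\ldots$ | $g_4=4.174$ |

On the rest of the two circles we bound $v$ by $v(\frac12)$ and $v(2)$, respectively. The sub-mean-value inequality gives
$$v(0)\le\tfrac12v(\tfrac12)+\tfrac14\ln\tfrac{g_1g_2}9-\tfrac r2,\qquad 
v(\tfrac12)\le\tfrac34(\ln3-2r)+\tfrac18\ln\tfrac{g_3g_4}9-\tfrac r4.$$
Combining them,
$$v(0)+\tfrac{11}8r\le\tfrac38\ln3+\tfrac14\ln\tfrac{g_1g_2}9+\tfrac1{16}\ln\tfrac{g_3g_4}9<0.41198+0.23531+0.05220<0.6995.$$
This is the fidelity bound. The capacity bound follows from $8\cdot0.6995/(11\ln2)<0.734$. ∎

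## VI. Conclusions

Forbidding a PPTp code to signal can cost up to half of its rate and never more, and one classical bit per qubit restores the full rate. Together with $Q^{\rm PPTp}\le Q^{\rm NS}$, this determines the closure of the set of capacity triples. For zero error the same inequalities hold, and they determine the set up to an additive constant. With a suitable partner channel the PPTp constraint costs nothing, so the potential NS∩PPTp assisted capacity is the entanglement-assisted quantum capacity.

We have not determined $Q^\cap(\mathcal W_3)$, which lies between $\frac12$ [2] and $0.734$. It would also be interesting to know how large a channel must be for $Q^{\rm PPTp}/Q^\cap$ to be close to two.

## References

[1] X. Wang and R. Duan, "A semidefinite programming upper bound of quantum capacity," arXiv:1601.06888.

[2] D. Leung and W. Matthews, "On the power of PPT-preserving and non-signalling codes," *IEEE Trans. Inf. Theory* 61, 4486 (2015); arXiv:1406.7142.

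[3] E. M. Rains, "A semidefinite program for distillable entanglement," *IEEE Trans. Inf. Theory* 47, 2921 (2001).

[4] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, "Mixed-state entanglement and quantum error correction," *Phys. Rev. A* 54, 3824 (1996).

[5] H. Barnum, E. Knill and M. A. Nielsen, "On quantum fidelities and channel capacities," *IEEE Trans. Inf. Theory* 46, 1317 (2000).

[6] R. Duan and A. Winter, "No-signalling-assisted zero-error capacity of quantum channels and an information theoretic interpretation of the Lovász number," *IEEE Trans. Inf. Theory* 62, 891 (2016).

[7] R. Duan and X. Wang, "Activated zero-error classical capacity of quantum channels in the presence of quantum no-signalling correlations," arXiv:1510.05437.

[8] X. Wang, K. Fang and M. Tomamichel, "On converse bounds for classical communication over quantum channels," arXiv:1709.05258.

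[9] X. Wang, K. Fang and R. Duan, "Semidefinite programming converse bounds for quantum communication," arXiv:1709.00200.

[10] L. Lami, "On PPT entanglement distillation," arXiv:2610.12454.

[11] C. Zhu and X. Wang, "The min-Rains relative entropy is not tight for exact PPT entanglement distillation," arXiv:2608.12135.

[12] X. Li and Y. Li, "Multiplicative semidefinite programming upper bounds on quantum no-signalling-assisted zero-error capacity," arXiv:2610.21071.

[13] A. Winter and D. Yang, "Potential capacities of quantum channels," *IEEE Trans. Inf. Theory* 62, 1415 (2016).

[14] A. S. Holevo and R. F. Werner, "Evaluating capacities of bosonic Gaussian channels," *Phys. Rev. A* 63, 032312 (2001).

[15] K. Fang, X. Wang, M. Tomamichel and M. Berta, "Quantum channel simulation and the channel's smooth max-information," arXiv:1807.05354.

[16] K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, "Secure key from bound entanglement," *Phys. Rev. Lett.* 94, 160502 (2005).

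[17] D. P. DiVincenzo, D. W. Leung and B. M. Terhal, "Quantum data hiding," *IEEE Trans. Inf. Theory* 48, 580 (2002).

[18] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory* 25, 1 (1979).
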